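\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\phiwc}{\phi_{\mathrm{wc}}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textit{Proof of} (#1)}:\ }
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Trading the Rank Condition for Slope Width in Detecting Destabilizing Nonlinearities of Discrete-Time Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time feedback systems with $m$ repeated slope-restricted nonlinearities through the dual of the linear matrix inequality (LMI) built on static O'Shea-Zames-Falb multipliers. Gyotoku et al.\ extract a destabilizing nonlinearity from a dual solution that has rank one and satisfies a sign condition. We keep the sign condition, written as a linear constraint, and allow any rank. For $m\le2$, a destabilizing nonlinearity then exists in the assumed class. For larger $m$, one exists once the slope interval is widened about its midpoint by a factor of at most $2m^2/\pi$. In the worst case, widening is unavoidable for every $m\ge3$, and the factor must be at least of order $m^{5/3}$. Without the sign condition, no finite factor suffices in general. These results hold both with and without oddness of the nonlinearity.
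\end{abstract}

\section{Introduction}

Optimization algorithms \cite{LRP} and control loops containing neural networks \cite{YSA} can often be written as a linear time-invariant system in feedback with static nonlinearities. When one scalar nonlinearity with known slope bounds is repeated over $m$ channels, static O'Shea-Zames-Falb (OZF) multipliers \cite{OS,ZF} and integral quadratic constraints \cite{MR} yield an LMI that guarantees absolute stability. The LMI is only sufficient, so its failure does not by itself prove instability.

Gyotoku, Yuno, Ebihara, Peaucelle, Tarbouriech and Magron \cite{G} showed how the dual LMI can supply such a proof. Their theorems assume slopes in $[0,1]$, a feedthrough matrix of norm less than one, and a dual solution that has \emph{rank one} and satisfies a \emph{sign condition}. They produce a nonlinearity in the class for which the loop has a nonzero equilibrium. General slope bounds, and the meaning and use of the sign condition, are left open there. Moreover, the rank condition is not convex, and an LMI solver need not return a solution that meets it.

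This paper determines what remains true at higher rank. We write the sign condition as a linear constraint on the dual variable, take any slope bounds $\mu\le0\le\nu$ with $\mu<\nu$, and prove the following.
\begin{enumerate}
\item[1)] Under the sign condition, the rank condition can be deleted if $m\le2$. This is false for every $m\ge3$.
\item[2)] Under the sign condition, a dual solution of any rank yields a destabilizing nonlinearity after the slope interval is widened by a factor $O(m^2)$. Some second-order plants require a factor of order at least $m^{5/3}$.
\item[3)] Without the sign condition, no finite widening suffices in general. For odd nonlinearities and rank one, however, no sign assumption is needed.
\end{enumerate}
The upper bound in 2) comes from a computable angle test, which can also detect periodic orbits. We do not close the gap between the exponents $5/3$ and $2$.

Rank-one extraction in continuous time is developed in \cite{Gc,Mag}. For $m=1$, Seiler and Carrasco \cite{SC} obtain periodic orbits by interpolating a sinusoid under a phase condition. Kharitenko and Scherer \cite{KS} show that the dynamic OZF test is exact for a lifted loop with vector-valued nonlinearities, and Kharitenko \cite{K} shows that it is not exact for the scalar loop. Here the plant is kept fixed and the nonlinearity remains scalar and repeated. Our angle test uses the random hyperplane argument of Goemans and Williamson \cite{GW}. For independent real gains, unbounded relaxation gaps were found by Megretski \cite{Meg} and Rump \cite{Rump}. Our three-channel example is a negative cyclic loop of the kind studied in \cite{AS}, and the $m^{5/3}$ example uses the classical idea of dither \cite{ZS}.

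\medskip\noindent
Notation: The Euclidean norm, the maximum norm and the inner product are written $\|\cdot\|$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$. The standard basis vectors are $e_i$, the $i$-th row of a matrix $Z$ is $Z_i$, and $\mathrm{He}\{M\}=M+M^\top$. We write $\phi\in\slope[\mu,\nu]$ if $\phi(0)=0$ and all difference quotients of $\phi:\R\to\R$ lie in $[\mu,\nu]$.

\section{Basics on Static O'Shea-Zames-Falb Multipliers and Dual LMIs}

\subsection{The Feedback System}

Let $\Sigma$ be the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bw(k),\quad z(k)=Cx(k)+Dw(k),\quad w_i(k)=\phi(z_i(k)),
\end{equation}
where $x\in\R^n$, $z,w\in\R^m$, and $A$ is Schur stable. Fix $\mu\le0\le\nu$ with $\mu<\nu$. For $\kappa\ge1$ put
\[
c=\frac{\mu+\nu}{2},\qquad \rho=\frac{\nu-\mu}{2},\qquad \mu_\kappa=c-\kappa\rho,\qquad \nu_\kappa=c+\kappa\rho .
\]
We treat two cases together. In the \emph{general case}, $\cS(\kappa)=\slope[\mu_\kappa,\nu_\kappa]$. In the \emph{odd case}, $\cS(\kappa)$ consists of the odd functions in this set. Thus $\cS(1)$ is the assumed class and $\kappa$ is the widening factor.

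We call $\Sigma$ \emph{absolutely stable} for $\cS(\kappa)$ if, for each $\phi\in\cS(\kappa)$, the loop is well-posed (each $x$ determines a unique $w$) and the origin is globally asymptotically stable. A periodic solution with $(x,w)\not\equiv0$ rules this out, because in a well-posed loop $x=0$ forces $w=0$.

\subsection{LMIs Ensuring Absolute Stability and Their Dual}

The primal LMI of \cite{G} asks for $X\succ0$ and a doubly hyperdominant $M$ (doubly dominant in the odd case) such that
\[
\begin{bmatrix}A^\top XA-X&A^\top XB\\ B^\top XA&B^\top XB\end{bmatrix}
+\mathrm{He}\left\{\begin{bmatrix}\nu C&\nu D-I\end{bmatrix}^\top M\begin{bmatrix}-\mu C&I-\mu D\end{bmatrix}\right\}\prec0 .
\]
Since $\mu\nu\le0$ and $\mathrm{He}\{M\}\succeq0$, the upper-left block gives $A^\top XA-X\prec0$. Hence $X\succ0$ is automatic, and the equality form of the dual, used in \cite{G} for $[0,1]$, applies to all our slope bounds.

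To state it, factor a nonzero $H\succeq0$ of rank $r$ and define
\begin{equation}\label{eq:fac}
\begin{gathered}
H=\begin{bmatrix}H_1\\ W\end{bmatrix}\begin{bmatrix}H_1\\ W\end{bmatrix}^\top,\qquad H_1\in\R^{n\times r},\quad W\in\R^{m\times r},\\
Z=CH_1+DW,\qquad P=\nu Z-W,\qquad Q=W-\mu Z,\qquad Y=QP^\top .
\end{gathered}
\end{equation}
Both $H_1H_1^\top$ and $Y$ are linear in $H$. Eliminating the slack matrices of \cite{G} gives the following problem.

\medskip\noindent\textbf{Dual LMI.} Find a nonzero $H\succeq0$ and entrywise nonnegative $f,g\in\R^m$ such that
\begin{align}
&\begin{bmatrix}A&B\end{bmatrix}H\begin{bmatrix}A&B\end{bmatrix}^\top=H_1H_1^\top,\label{eq:D1}\\
&Y_{ii}=f_i+g_i,\qquad Y_{ij}\le g_i+f_j\quad(i\ne j).\label{eq:D2}
\end{align}
In the odd case, $Y_{ij}$ is replaced by $|Y_{ij}|$ in the last inequality.

\medskip
Let $\mathcal L$ consist of the vectors $e_i$ and $e_i-e_j$ $(i<j)$, together with $e_i+e_j$ $(i<j)$ in the odd case. Its cardinality is
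\[
N=m(m+1)/2\ \text{ (general case)},\qquad N=m^2\ \text{ (odd case)}.
\]
Adding the constraints in \eqref{eq:D2} shows that
\begin{equation}\label{eq:pair}
\langle \ell^\top P,\ell^\top Q\rangle=\ell^\top Y\ell\ge0\qquad(\ell\in\mathcal L).
\end{equation}

The next lemma is the classical OZF inequality in dual form. We include the proof because we need the explicit $f$ and $g$.

\begin{lem}\label{lem:ozf}
Let $\phi\in\cS(1)$, $z\in\R^m$ and $w_i=\phi(z_i)$. Then $Y=(w-\mu z)(\nu z-w)^\top$ satisfies \eqref{eq:D2}. If the slopes of $\phi$ lie in a compact subset of $(\mu,\nu)$, one can take $f_i,g_i>0$ whenever $z_i\ne0$.
\end{lem}

\begin{proof}
The functions $p(s)=\nu s-\phi(s)$ and $q(s)=\phi(s)-\mu s$ are nondecreasing and vanish at $0$. Put $f_i=\int_0^{z_i}q\,dp$ and $g_i=\int_0^{z_i}p\,dq$. These numbers are nonnegative, and they are positive in the situation stated. Integration by parts gives $f_i+g_i=Y_{ii}$, and therefore
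\[
g_i+f_j-Y_{ij}=\int_{z_i}^{z_j}\bigl(q(s)-q(z_i)\bigr)\,dp(s)\ge0 .
\]
For odd $\phi$, replacing $z_j$ by $-z_j$ preserves $f_j$ and changes the sign of $Y_{ij}$.
\end{proof}

\section{Absolute Stability Analysis by Dual Solutions of Arbitrary Rank}

\subsection{Trajectories Carried by a Dual Solution}

Equation \eqref{eq:D1} says that the rows of $AH_1+BW$ and of $H_1$ have the same Gram matrix. It therefore holds if and only if
\begin{equation}\label{eq:U}
AH_1+BW=H_1U
\end{equation}
for some orthogonal $U\in\R^{r\times r}$, which we call a \emph{transition matrix}. For every $v\ne0$, the signals
\begin{equation}\label{eq:traj}
x(k)=H_1U^kv,\qquad z(k)=ZU^kv,\qquad w(k)=WU^kv
\end{equation}
satisfy the linear equations in \eqref{eq:sys}. Also $(x(0),w(0))\neq0$, because the factor in \eqref{eq:fac} has full column rank.

\begin{defn}\label{def:sign}
$H$ satisfies the \emph{sign condition} if \eqref{eq:U} holds with $U=I$. In the odd case, $U=-I$ is also allowed.
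\end{defn}

For $r=1$ we have $U=\pm1$, and the sign condition of \cite{G} selects $U=1$. At any rank, the choice $U=\pm I$ is the linear constraint $[\,A\mp I\ \ B\,]H=0$, which can be added to the dual LMI.

Suppose that $U$ has finite order. Let $\mathcal D$ be the finite set consisting of $(0,0)$ and all pairs $(Z_iU^k,W_iU^k)$, together with their negatives in the odd case. Among the nonzero differences $(a,b)$ of elements of $\mathcal D$, keep one from each class of real multiples, and call the resulting set $\mathcal E$. The \emph{total angle} is
\[
\Theta_\kappa=\sum_{(a,b)\in\mathcal E}\angle(\nu_\kappa a-b,\ b-\mu_\kappa a).
\]
Angles lie in $[0,\pi]$, and an angle involving a zero vector is $0$.

\subsection{Detecting Destabilizing Nonlinearity by Dual LMIs}

\begin{thm}\label{thm:main}
Let $H$ be a solution of the dual LMI, of rank $r$ and with transition matrix $U$. Suppose that one of the following holds:
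\begin{enumerate}
\item $U$ has finite order, $\kappa\ge1$, and either $\Theta_\kappa<\pi$, or $\Theta_\kappa=\pi$ and $r\ge2$.
\item $U$ is as in the sign condition, $r=1$ or $m\le2$, and $\kappa=1$.
\item $U$ is as in the sign condition, $m\ge2$, and $\kappa=\cot\frac{\pi}{2N}$, which is at most $2m^2/\pi$.
\end{enumerate}
Then there are $v\ne0$ and a piecewise linear $\phiwc\in\cS(\kappa)$ such that \eqref{eq:traj} is a periodic solution of $\Sigma$ with $\phi=\phiwc$. In particular, $\Sigma$ is not absolutely stable for $\cS(\kappa)$. In case \textup{(i)}, constraint \eqref{eq:D2} is not needed.
\end{thm}

\begin{proof}
It suffices to find $v\ne0$ such that
\begin{equation}\label{eq:good}
(\nu_\kappa av-bv)(bv-\mu_\kappa av)\ge0\qquad\text{for all }(a,b)\in\mathcal E .
\end{equation}
Indeed, \eqref{eq:good} gives $bv=0$ if $av=0$, and $bv/av\in[\mu_\kappa,\nu_\kappa]$ otherwise. Hence the points $(av,bv)$ with $(a,b)\in\mathcal D$ form the graph of a function whose difference quotients lie in this interval. Interpolate linearly and extend by constants on both sides. The resulting $\phiwc$ lies in $\cS(\kappa)$, since the points include the origin and are symmetric in the odd case. It maps $z_i(k)$ to $w_i(k)$ for all $i$ and $k$.

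\pf{i}
For row vectors $p,q$, the set of unit vectors $v$ with $(pv)(qv)<0$ is open and has normalized surface measure $\angle(p,q)/\pi$ \cite{GW}. One sees this by projecting onto the span of $p$ and $q$. If $\Theta_\kappa<\pi$, the sets on which the inequalities \eqref{eq:good} fail therefore cannot cover the sphere.

Suppose that they cover it, with $\Theta_\kappa=\pi$ and $r\ge2$. Their pairwise intersections are then open and null, hence empty. By connectedness, one of the sets is the whole sphere. This is impossible, since each set misses the unit vectors with $pv=0$.

\pf{ii}
Under the sign condition, every element of $\mathcal E$ is a multiple of $(\ell^\top Z,\ell^\top W)$ for some $\ell\in\mathcal L$. So we need $v\ne0$ with
\begin{equation}\label{eq:good1}
(\ell^\top Pv)(\ell^\top Qv)\ge0\qquad(\ell\in\mathcal L).
\end{equation}
For $r=1$ this is \eqref{eq:pair}. Since $H_1=(\pm I-A)^{-1}BW$, we have $r\le m$. Only $r=m=2$ remains, and we assume for contradiction that \eqref{eq:good1} has no nonzero solution.

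A vector in the kernel of $P$ or $Q$ would be a solution, so both matrices are invertible and $Y\ne0$. If $\det P\det Q<0$, then $\det(P-tQ)=0$ for some $t>0$, and a vector with $Pv=tQv$ would be a solution. After changing the sign of one column of the factor if necessary, we may thus assume $\det P>0$ and $\det Q>0$.

Here $N=3$ or $N=4$. Put $\chi=2\cos(\pi/N)$ and $\ell_0=e_1$. Put $\ell_1=e_2$ in the general case and $\ell_1=(e_1+e_2)/\sqrt2$ in the odd case. Define $\ell_j$ for all integers $j$ by
\begin{equation}\label{eq:rec}
\ell_{j-1}+\ell_{j+1}=\chi\ell_j .
\end{equation}
Then $\ell_{j+N}=-\ell_j$, and $\ell_0,\dots,\ell_{N-1}$ are nonzero multiples of the elements of $\mathcal L$, in counterclockwise order. Set
\[
a_j=\ell_j^\top P,\qquad b_j=\ell_j^\top Q,\qquad E_j=\langle a_j,b_j\rangle\ge0 .
\]

\emph{Step 1: ordering the directions.}
The vectors $a_j$ and $b_j$ have strictly increasing polar angles $\alpha_j$ and $\beta_j$, with $\alpha_{j+N}=\alpha_j+\pi$ and $\beta_{j+N}=\beta_j+\pi$. Choose them so that $|\beta_0-\alpha_0|\le\pi/2$. The difference $\beta_j-\alpha_j$ changes by less than $\pi$ at each step and has nonnegative cosine. Hence $|\beta_j-\alpha_j|\le\pi/2$ for all $j$.

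If some $t$ belonged to $[\alpha_j,\alpha_{j+1}]\cap[\beta_j,\beta_{j+1}]$, a vector $v$ at angle $t+\pi/2$ would satisfy $a_lv\ge0$ and $b_lv\ge0$ for $l=j+1,\dots,j+N$. It would then solve \eqref{eq:good1}. So these two intervals are disjoint for every $j$.

Exchanging $P$ and $Q$ transposes $Y$ and preserves \eqref{eq:D2}, with $f$ and $g$ exchanged. We may therefore assume $\alpha_1<\beta_0$. If $\alpha_{j+1}<\beta_j$, then $\beta_{j+2}>\alpha_{j+1}$, and disjointness forces $\alpha_{j+2}<\beta_{j+1}$. By induction and periodicity,
\[
\alpha_j<\alpha_{j+1}<\beta_j\le\alpha_j+\pi/2\qquad\text{for all }j .
\]
Thus $\beta_j-\alpha_{j+1}$ and $\beta_{j+1}-\alpha_j$ lie in $(0,\pi)$, which means that
\[
\delta_j:=\det(a_{j+1},b_j)>0,\qquad \delta_j':=\det(a_j,b_{j+1})>0 .
\]

\emph{Step 2: three invariants.}
Substituting \eqref{eq:rec} shows that $\delta_j'-\delta_j$ and
\[
\sigma=E_j+E_{j+1}-\chi\langle a_{j+1},b_j\rangle,\qquad
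\sigma'=E_j+E_{j+1}-\chi\langle a_j,b_{j+1}\rangle
\]
do not depend on $j$. We evaluate $\sigma$ and $\sigma'$ at $j=0$. In the general case,
\[
\sigma=\tr(Y)-Y_{12}\ge f_1+g_2,\qquad \sigma'=\tr(Y)-Y_{21}\ge f_2+g_1 .
\]
In the odd case, $|Y_{12}|+|Y_{21}|\le\tr(Y)$ and
\[
2\sigma=\tr(Y)-Y_{12}+Y_{21},\qquad 2\sigma'=\tr(Y)+Y_{12}-Y_{21}.
\]
In both cases $\sigma,\sigma'\ge0$, and $\sigma=\sigma'=0$ would force $f=g=0$ and $Y=0$.

\emph{Step 3: the contradiction.}
Regard $a_j,b_j$ as complex numbers, so that $\bar ab=\langle a,b\rangle+\mathrm i\det(a,b)$. Take imaginary parts in
\[
(\bar a_jb_j)(\bar a_{j+1}b_{j+1})=(\bar a_{j+1}b_j)(\bar a_jb_{j+1}),
\]
multiply by $\chi$, and use $\chi\det(a_j,b_j)=\delta_j+\delta'_{j-1}$. The result is
\[
(\delta'_{j-1}-\delta'_j)E_{j+1}+(\delta_{j+1}-\delta_j)E_j+\delta_j\sigma'+\delta'_j\sigma=0 .
\]
Choose $j$ to minimize the periodic sequence $\delta_j$. It also minimizes $\delta'_j$, so all four terms are nonnegative. Hence $\sigma=\sigma'=0$, which contradicts $Y\ne0$.

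\pf{iii}
Since $N\ge3$, we have $\kappa>1$. By (ii), we may assume $r\ge2$. For $(a,b)\in\mathcal E$ put $\tilde b=(b-ca)/\rho$. Then \eqref{eq:pair} says $\|\tilde b\|\le\|a\|$, and in particular $a\ne0$. The corresponding term of $\Theta_\kappa$ is the acute angle $\theta$ between $\kappa a-\tilde b$ and $\kappa a+\tilde b$. It satisfies
\[
\tan\theta\le\frac{2\kappa\|a\|\|\tilde b\|}{\kappa^2\|a\|^2-\|\tilde b\|^2}\le\frac{2\kappa}{\kappa^2-1}=\tan\frac\pi N .
\]
There are at most $N$ terms, so $\Theta_\kappa\le\pi$ and (i) applies.
\end{proof}

By Lemma~\ref{lem:ozf}, every nonzero constant solution of $\Sigma$ with $\phi\in\cS(1)$ gives a dual solution with $U=1$. Together with case (ii), this yields an exact convex test.

\begin{cor}
Let $m\le2$. Some $\phi\in\cS(1)$ gives $\Sigma$ a constant solution $(x,w)\ne0$ if and only if the dual LMI is feasible with the added constraint $[\,A-I\ \ B\,]H=0$.
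\end{cor}

\begin{rem}
The two theorems of \cite{G} are the case $r=1$, $U=1$, $[\mu,\nu]=[0,1]$, $\|D\|<1$ of Theorem~\ref{thm:main}. In the odd case, every rank-one solution satisfies Definition~\ref{def:sign}, and the sign excluded in \cite{G} gives an orbit of period two.
\end{rem}

\subsection{Concrete Construction of Destabilizing Nonlinearity}

The proof gives the following procedure.
\begin{enumerate}
\item[1)] Solve the dual LMI with the linear sign constraint, and factor $H$.
\item[2)] Take $\kappa=1$ if $r=1$ or $m\le2$. Otherwise choose $\kappa\ge1$ with $\Theta_\kappa\le\pi$.
\item[3)] Find $v$ satisfying \eqref{eq:good}. A uniformly random unit vector succeeds with probability at least $1-\Theta_\kappa/\pi$. For $r=2$, either every direction works, or one of the finitely many directions at which a nonzero linear factor in \eqref{eq:good} vanishes does.
\item[4)] Interpolate the origin and the points $(Z_iv,W_iv)$, adding their negatives in the odd case.
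\end{enumerate}

\subsection{Numerical Example}

Let $[\mu,\nu]=[0,1]$ in the general case, and consider the well-posed loop
\[
x(k+1)=\beta\,(2w_1(k)-w_2(k)),\qquad z_1=x,\qquad z_2=3w_1-x .
\]
For $\beta=1$, a linear gain $t\in[0,1]$ gives the pole $3t(1-t)\in[0,3/4]$, so no linear gain destabilizes. The dual LMI has the rank-two solution
\[
W=\begin{bmatrix}1&0\\ 1/2&\sqrt3/2\end{bmatrix},\quad H_1=2W_1-W_2,\quad
Y=\begin{bmatrix}1/2&1\\-1/2&1/2\end{bmatrix},\quad
f=\begin{bmatrix}0\\1/2\end{bmatrix},\quad g=\begin{bmatrix}1/2\\0\end{bmatrix},
\]
with $U=I$. All three angles equal $\pi/3$, so $\Theta_1=\pi$. The vectors $v$ with $Wv=(1,0)^\top$, $(1,1)^\top$ and $(0,1)^\top$ satisfy \eqref{eq:good}. They give the equilibria $x=2$, $1$ and $-1$, realized by the unit dead zone, the unit saturation and the ReLU, respectively.

The same example shows that $\pi$ cannot be increased in case (i) when only \eqref{eq:D1} is assumed. For $x>0$, the slope bounds give $0\le w_1\le x$ and
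\[
2w_1-x\le\max\{\min(0,3w_1-x),\ \min(w_1,4w_1-2x)\}\le w_2\le2w_1 .
\]
Hence $0\le2w_1-w_2\le x$, and the case $x<0$ is symmetric. So the loop is absolutely stable for $0<\beta<1$. Yet the same $W$ with $H_1=\beta(2W_1-W_2)$ satisfies \eqref{eq:U} with $U=I$, and $\Theta_1\to\pi$ as $\beta\to1$.

\section{Limits of Detection by Dual LMIs}

\subsection{Tools for Constructing Absolutely Stable Plants}

\emph{Normalization.} Suppose that a plant with input $\tilde w$ is absolutely stable for $\slope[-\kappa,\kappa]$, where $\kappa\ge1$. Substitute $\tilde w=(w-cz)/\rho$. The linear gain $-c/\rho$ lies in $[-1,1]$, so the equations can be solved for $z$, and the new matrix $A$ is Schur stable. The new plant is absolutely stable for $\slope[\mu_\kappa,\nu_\kappa]$. A dual solution for $[-1,1]$ becomes one for $[\mu,\nu]$ through $W=cZ+\rho\tilde W$. This keeps $r$ and $U$ and multiplies $Y$ by $\rho^2$. We therefore construct our examples for $[\mu,\nu]=[-1,1]$, where $Y=(Z+W)(Z-W)^\top$.

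\emph{Stacking.} Call $(Z,W)$ \emph{regular} if this $Y$ satisfies the odd form of \eqref{eq:D2}, with $f_i,g_i>0$ for every nonzero row $(Z_i,W_i)$. If $(Z,W)$ and $(Z',W')$ are regular, then stacking $(Z,W)$ on $\lambda(Z',W')$ gives a regular pair for all small $\lambda>0$. Indeed, a cross entry of $Y$ involving row $i$ of the first block is either zero or $O(\lambda)$, and in the latter case $f_i$ and $g_i$ are fixed and positive. Regularity is also preserved by multiplying on the right by an orthogonal matrix and by appending zero rows.

\emph{Rings.} The main tool is a ring of $L\ge3$ channels indexed modulo $L$. Let $\kappa\ge1$ and $\tau=1/(2\kappa)$, and let $\bar w$ denote the mean of $w$. For a reference $\zeta\in\R^L$ of mean zero, impose
\begin{equation}\label{eq:ring}
(z_{j+1}-\tau w_{j+1})-(z_j+\tau w_j)=\zeta_{j+1}-\zeta_j-2\tau\bar w,\qquad \textstyle\sum_jz_j=0 .
\end{equation}
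The prescribed increments of $z-\zeta$ sum to zero and have modulus at most $4\tau\|w\|_\infty$. Thus \eqref{eq:ring} is equivalent to $z=\zeta+Kw$ for a matrix $K$ satisfying $\|Kw\|_\infty\le2\tau L\|w\|_\infty$.

\begin{lem}\label{lem:ring}
For each $\phi\in\slope[-\kappa,\kappa]$, equations \eqref{eq:ring} with $w_j=\phi(z_j)$ have a unique solution. The mean $J_\phi(\zeta):=\bar w$ is invariant under cyclic shifts of $\zeta$, and
\begin{equation}\label{eq:J}
|J_\phi(\zeta)-J_\phi(\zeta')|\le\kappa\max_j|d_{j+1}-d_j|,\qquad d=\zeta-\zeta' .
\end{equation}
\end{lem}

\begin{proof}
Let $(z,w)$ be any pair that satisfies \eqref{eq:ring} with reference $d$ and has $|w_j|\le\kappa|z_j|$. Then $z_j$ and $z_j\pm\tau w_j$ have the same sign. If $2\tau\bar w>\max_j|d_{j+1}-d_j|$, then $z_j\le0$ implies $z_{j+1}<0$. Some $z_j$ is nonpositive, so all are negative, which contradicts $\sum_jz_j=0$. The opposite sign is symmetric. Hence $|\bar w|\le\kappa\max_j|d_{j+1}-d_j|$. If $d=0$, then $\bar w=0$, all $z_j$ have the same sign, and so $z=0$.

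Applying this to differences of solutions proves \eqref{eq:J} and uniqueness. It also shows that $I-K\Delta$ is invertible for all diagonal $\Delta$ with $|\Delta_{jj}|\le\kappa$. By compactness, the map $z\mapsto z-K(\phi(z_j))_j$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so a solution exists. Shift invariance follows from uniqueness.
\end{proof}

\subsection{Necessity of the Sign Condition and of Widening}

\begin{thm}\label{thm:limits}
In both the general and the odd case, the following assertions hold:
\begin{enumerate}
\item Let $U\in\R^{r\times r}$ be orthogonal, with $U\ne I$ in the general case and $U\ne\pm I$ in the odd case. Some plant with $m=2r$ has a rank-$r$ dual solution with transition matrix $U$, and is absolutely stable for $\cS(\kappa)$ for every $\kappa\ge1$.
\item For every $m\ge3$ and $1\le\kappa<\sqrt3$, some first-order plant has a rank-two dual solution with $U=I$, and is absolutely stable for $\cS(\kappa)$.
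\item There is an absolute constant $c_0>0$ such that, for all large $m$, some second-order plant has a rank-two dual solution with $U=I$, and is absolutely stable for $\cS(c_0m^{5/3})$.
\item For every $m\ge16$, some plant has a rank-two dual solution with $U=I$ for which \eqref{eq:traj}, with $v\ne0$, can be generated by $\phi\in\cS(\kappa)$ only if $\kappa\ge\lfloor m/16\rfloor^2/2$.
\end{enumerate}
\end{thm}

\begin{proof}
We write $x^+$ for the next state. Unused channels are given zero rows in $C,D$ and zero columns in $B,D$.

\pf{i}
Choose an invertible $F\in\R^{r\times r}$ such that the $2r$ rows of $F$ and $FU^{-1}$ are pairwise distinct and, in the odd case, no two are opposite. By the assumption on $U$, a generic $F$ has this property. For $\varepsilon>0$, take the state $(y,y',s)\in\R^{3r}$, the input $w=(w',w'')$, and
\[
y^+=\varepsilon^{-1}FU^2(s-w''),\qquad (y')^+=y,\qquad s^+=w',\qquad z=(y,y').
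\]
For any $\phi$ and $k\ge1$, both $s(k)$ and $w''(k)$ are obtained by applying $\phi$ to $y(k-1)$. So the state is zero for $k\ge3$, and the loop is globally asymptotically stable for every Lipschitz $\phi$ with $\phi(0)=0$.

The matrices
\[
H_1=\begin{bmatrix}F\\ FU^{-1}\\ \varepsilon U^{-1}\end{bmatrix},\qquad
W=\begin{bmatrix}\varepsilon I\\0\end{bmatrix},\qquad
Z=\begin{bmatrix}F\\ FU^{-1}\end{bmatrix}
\]
satisfy \eqref{eq:U}. Take $f_i=g_i=Y_{ii}/2$. In the limit $\varepsilon\to0$ we have $Y=ZZ^\top$, for which $f_i>0$ and all inequalities in \eqref{eq:D2} are strict. They therefore hold for small $\varepsilon>0$.

\pf{ii}
Choose $\kappa'\in(\kappa,\sqrt3)$, and put $p_i=z_i-w_i/\kappa'$ and $q_i=z_i+w_i/\kappa'$. For $\phi\in\slope[-\kappa,\kappa]$, the map $z_i\mapsto p_i$ is bijective, and $q_i=t_ip_i$ with $0<t_i\le R:=(\kappa'+\kappa)/(\kappa'-\kappa)$. With $\gamma=1/(1+R^3)$ and $\lambda>0$, define the plant by
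\[
p_1=x,\qquad p_2=\lambda q_1,\qquad p_3=\lambda q_2,\qquad x^+=(1-\gamma)x-\gamma\lambda^{-2}q_3 .
\]
The loop is well-posed, and $x^+=(1-\gamma-\gamma t_1t_2t_3)x$ with a factor in $[0,1-\gamma]$. Hence it is absolutely stable.

Identify rows in $\R^2$ with complex numbers. Put $s=\kappa'/\sqrt3<1$ and $\omega=e^{\mathrm i\pi/3}$, and set
\[
Z_j=(\lambda\omega)^{j-1},\qquad W_j=\mathrm isZ_j,\qquad H_1=1-\mathrm i/\sqrt3 .
\]
For these data $q_j=\omega p_j$ and $q_3=-\lambda^2p_1$, so the plant equations hold with $U=I$. Moreover $Y_{jj}=(1-s^2)\|Z_j\|^2$ and $|Y_{ij}|\le2\|Z_i\|\|Z_j\|$. Thus \eqref{eq:D2} holds with $f_j=g_j=Y_{jj}/2$ when $\lambda\le(1-s^2)/4$.

\pf{iii}
Put
\[
L=\lfloor m/4\rfloor,\qquad h=2\pi/L,\qquad \eta=L^{-1/3},\qquad \kappa=c_1L^{5/3},
\]
where the absolute constant $c_1>0$ is fixed in Step 3 and $L$ is then taken large. Let $\alpha(s)=\sin s+\frac12\sin2s$. Its derivative takes values in $[-9/8,2]$, and its second, third and fourth derivatives are bounded in modulus by $3$, $5$ and $9$.

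A \emph{block} consists of two rings \eqref{eq:ring}. It has a scalar dither input $a$, a scalar signal input $b$, and the references
\[
\zeta^\pm_j=a\,\alpha(jh)\pm\eta b\,\alpha'(jh).
\]
Its output $\Gamma$ is the mean of $w$ over the first ring minus the mean over the second. In closed loop, $\Gamma=J_\phi(\zeta^+)-J_\phi(\zeta^-)$.

\emph{Step 1: dither suppresses the output.}
Let $\phi\in\slope[-\kappa,\kappa]$, $a\ne0$ and $|b|\le8|a|$. Put $t=\eta b/a$ and $\beta_\pm=\alpha\pm t\alpha'$. Choose an integer $l$ with $|lh-2t|\le h/2$. The difference
\[
\beta_+'(s)-\beta_-'(s+2t)=t\bigl(\alpha''(s)+\alpha''(s+2t)\bigr)-\int_s^{s+2t}\alpha''
\]
is the error of the trapezoidal rule. Its modulus is at most $9|2t|^3/12=6|t|^3$. Consequently
\[
|\beta_+'(s)-\beta_-'(s+lh)|\le6|t|^3+\tfrac h2(3+5|t|)=O(1/L),
\]
since $|t|\le8L^{-1/3}$. Shift $\zeta^-$ by $l$ places, integrate over steps of length $h$, and apply Lemma~\ref{lem:ring}. For an absolute constant $C_1$, this gives
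\begin{equation}\label{eq:small}
|\Gamma|\le C_1\kappa L^{-2}|a|\qquad\text{whenever }|b|\le8|a| .
\end{equation}
For arbitrary $a$ and $b$, inequality \eqref{eq:J} without a shift gives $|\Gamma|\le6\kappa\eta h|b|$.

\emph{Step 2: without dither, a mild nonlinearity gives a large output.}
Take $(a,b)=(0,1)$ and the odd function
\[
\psi(s)=\tfrac12\,\mathrm{sign}(s)\max\{|s|-\tfrac32\eta,\ 0\},
\]
whose slopes lie in $[0,1/2]$. In the first ring, $\|z-\zeta^+\|_\infty\le\tau L\|z\|_\infty$ and $\|\zeta^+\|_\infty\le2\eta$. Since $\tau L\to0$, we have $\|z-\zeta^+\|_\infty\le\eta/8$ for large $L$. Hence $z_j\ge-5\eta/4$ and $w_j\ge0$ for all $j$.

If $|jh|\le1/4$, then $\alpha'(jh)\ge2-5/32$, so $w_j\ge\eta/10$. For large $L$, at least $L/20$ indices have this property. The second ring carries the negative of this solution. Thus the output $\Gamma_*$ of the block satisfies $\Gamma_*\ge\eta/100$.

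Define the normalized output $u=\Gamma/\Gamma_*$. By Step 1, for every $\phi\in\slope[-\kappa,\kappa]$,
\begin{equation}\label{eq:u}
|u|\le100C_1c_1|a|\ \text{ if }|b|\le8|a|,\qquad\quad |u|\le C_L|b|\ \text{ always},
\end{equation}
where $C_L$ does not depend on $\phi$.

\emph{Step 3: the plant and its stability.}
Use two blocks, with inputs
\[
(a_1,b_1)=(x_2-x_1/2,\ x_1),\qquad (a_2,b_2)=(x_1-x_2/2,\ x_2).
\]
In the second block, multiply both inputs by $\lambda>0$ and divide the output by $\lambda$. This leaves \eqref{eq:u} unchanged. The state equations are
\[
x_i^+=(1-\gamma)x_i+\gamma u_i\qquad(i=1,2),
\]
with $0<\gamma<1$. The loop is well-posed by Lemma~\ref{lem:ring}. Fix $c_1=1/(1200C_1)$ and define
\[
V(x)=\max\{\min(|x_1|,|x_2|),\ \tfrac14\|x\|_\infty\}.
\]
If $|b_i|\le8|a_i|$, then $|u_i|\le\|x\|_\infty/8\le V(x)/2$. If this holds for both blocks, then $V(x^+)\le(1-\gamma/2)V(x)$.

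Otherwise, by symmetry, let $|b_1|>8|a_1|$, that is, $3/8<x_2/x_1<5/8$. Then $V(x)=|x_2|$ and $|b_2|\le8|a_2|$. It follows that
\[
|x_2^+|\le(1-\gamma/2)V(x),\qquad \tfrac14|x_1^+|\le\tfrac23(1+\gamma C_L)V(x).
\]
Choose $\gamma$ so small that $\frac23(1+\gamma C_L)\le1-\gamma/2$. Then $V(x^+)\le(1-\gamma/2)V(x)$ in every case. Since $\|x\|_\infty/4\le V(x)\le\|x\|_\infty$, the loop is absolutely stable for $\slope[-\kappa,\kappa]$, for every $\lambda>0$.

\emph{Step 4: the dual solution.}
Let the rows of $H_1$ be unit vectors $\xi_1,\xi_2\in\R^2$ with $\langle\xi_1,\xi_2\rangle=1/2$. Then $\xi_2-\xi_1/2$ is orthogonal to $\xi_1$. Let $(z^0,0)$ be the channel vectors of a block for $(a,b)=(1,0)$ and $\phi=0$. Let $(z^1,w^1)$ be those of Step 2. Assign to the first block
\[
Z=z^0(\xi_2-\xi_1/2)+z^1\xi_1,\qquad W=w^1\xi_1 .
\]
By superposition, these satisfy the linear block equations, with normalized output $\xi_1$. By orthogonality,
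\[
(Z+W)(Z-W)^\top=\tfrac34z^0(z^0)^\top+(z^1+w^1)(z^1-w^1)^\top ,
\]
so the pair is regular by Lemma~\ref{lem:ozf}.

For the second block, exchange $\xi_1$ and $\xi_2$ and multiply the pair by $\lambda$. Its normalized output is $\xi_2$, so \eqref{eq:U} holds with $U=I$. For small $\lambda$ the stacked pair is regular, which gives \eqref{eq:D2}. Since $L\ge m/5$ for large $m$, we can take $c_0=5^{-5/3}c_1$.

\pf{iv}
Let $s=\lfloor m/16\rfloor$. For $i,j=1,\dots,s$, put $a_i=1+2i/s$ and $b_j=(2j-1)/s^2$. The numbers $a_i-b_j$ are the midpoints of $s^2$ equal subintervals of $[1,3]$. Consider the $2s$ row pairs
\[
\bigl((a_i,0),\,(0,0)\bigr)\quad\text{and}\quad\bigl((b_j,1),\,(0,\tfrac12)\bigr).
\]
They form a regular pair, by Lemma~\ref{lem:ozf} applied to each column. For $v=(1,t)^\top$ with $t\in[1,3]$, there are two channels whose inputs differ by at most $1/s^2$ and whose outputs differ by $t/2$. Interpolating them requires $\kappa\ge s^2/2$.

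Stack eight suitably scaled copies, rotated by $l\pi/8$ for $l=0,\dots,7$, into a regular pair $(Z,\tilde W)$. Since $\arctan3-\pi/4>\pi/8$, the bound now applies to every $v\ne0$. The matrix $W=cZ+\rho\tilde W$ has rank two. To see this, use rows of the first type from two copies if $c\ne0$, and rows of the second type if $c=0$. Finally, take $A=0$, $D=0$, $C=Z$, $H_1=I$, and any $B$ with $BW=I$.
\end{proof}

\begin{rem}
Let $\kappa_m$ be the infimum of those $\kappa\ge1$ for which a dual solution with the sign condition excludes absolute stability for $\cS(\kappa)$, for all plants with $m$ channels. Theorems~\ref{thm:main} and~\ref{thm:limits} give
\[
\kappa_1=\kappa_2=1,\qquad \kappa_m\ge\sqrt3\ \ (m\ge3),\qquad c_0m^{5/3}\le\kappa_m\le\frac{2m^2}{\pi}\ \ (m\text{ large}).
\]
By Theorem~\ref{thm:limits}(iv), the order $m^2$ is optimal for methods that take the trajectory from the range of a given dual solution, as both \cite{G} and Theorem~\ref{thm:main} do.
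\end{rem}

\section{Conclusion}

Under a linear sign constraint, a dual solution of any rank produces a destabilizing repeated nonlinearity. It lies in the assumed class when $m\le2$, and in a class widened by a factor $O(m^2)$ otherwise. The sign constraint cannot be dropped in general, and the worst-case widening factor grows at least like $m^{5/3}$.

The exact growth of $\kappa_m$ remains open. An upper bound of smaller order than $m^2$ would have to use trajectories outside the range of the given dual solution.

\end{document}
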